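\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\co}{co}

\title{Convex Decreasing Algorithms: A Short Proof of Finite-time Termination in Higher Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Melbourne, Saraswat, Khatana, Patel and Salapaka showed that a vector consensus algorithm with nested convex hulls can be stopped at all nodes simultaneously, within any tolerance in any norm, by exchanging one extra scalar and one extra bit. The network is synchronous, fixed and strongly connected, and the nodes know a bound on its diameter. We give a short, self-contained proof built on two identities. The first shows that ratio consensus and row stochastic averaging move the hull into a shrunken copy of itself, which gives nestedness and convergence together. The second expresses the exchanged scalar as the length of a polygonal line inside the hull, which gives accuracy and termination together. No convergence theorem for push-sum or Markov chains is assumed, and neither support functions nor coordinates are used.
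\end{abstract}

\section{Introduction}

In a consensus algorithm, agents approach a common value by communicating with their neighbors. Standard examples are row stochastic averaging, see \cite{degroot}, and push-sum or ratio consensus, see \cite{kempe,dgh}. Agreement is usually reached only in the limit, so the agents need a local rule for deciding when to stop. For scalar states, the authors in \cite{yadav,prakash} obtain such rules by circulating the largest and smallest state.

For vector states, Melbourne, Saraswat, Khatana, Patel and Salapaka \cite{source}, extending \cite{ifac}, gave a rule whose extra communication does not grow with the dimension. It applies to every consensus algorithm that is \emph{convex decreasing}, meaning that the convex hulls of the states are nested. Their main result is that the rule halts all nodes at the same finite time, with the required accuracy in a prescribed norm, and that both standard examples qualify. This is Theorem V.3 of \cite{source}, taken with Lemma V.1 and Theorems II.2, III.1, III.2 and V.2 there.

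The proof in \cite{source} quotes the convergence theorems for push-sum and for Markov chains. It establishes nestedness for ratio consensus through support functions and hyperplane separation. An induction then shows that a locally computed radius encloses the states, and a separate argument with coordinatewise maxima and minima shows that this radius tends to zero. The authors in \cite{admm} revisit the rule for ratio consensus in the Euclidean norm and show that the radius vanishes exactly when the states reach consensus. They too quote the convergence of push-sum. Our numbering and comparisons refer to the arXiv version of \cite{source}; its journal version and the appendices of \cite{admm} were not consulted.

That new ratios are convex combinations of old ones is well known. The authors in \cite{nor} combine this fact with a lower bound on the denominators and a theorem on time-varying consensus. The authors in \cite{linliu} compute the multi-step weights used below, and then appeal to a similar lower bound and to the convergence of matrix products. Closest to Section~\ref{sec:hull} is the analysis of gossip push-sum by Gerencs\'er and Hendrickx \cite[Section 4.1]{gh}. They contract each coordinate by following the node of largest weight, and prove nestedness separately by convex combinations.

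The devices used here are classical. Splitting a common part off several averages is the Markov--Doeblin argument, and the contraction of ratios by positive matrices is familiar from Birkhoff's theory; see \cite{seneta} for both. The hull serves as a Lyapunov function in \cite{moreau}, and solving a recursion by an optimal walk is dynamic programming \cite{bellman}. The algorithms and the main theorem belong to \cite{source}. What this article adds is the reduction of the proof to two identities.

\textit{Summary of contribution} (for the networks and weights of Section~\ref{sec:def}):
\begin{enumerate}
\item Identity \eqref{eq:split} proves nestedness and geometric convergence for both standard examples at once, in every norm. It replaces the support functions and both quoted convergence theorems, and it needs no uniform lower bound on the denominators.
\item Identity \eqref{eq:polygon} places the radius between two multiples of the diameter of the hull, for every convex decreasing algorithm. It replaces the two separate analyses of the radius, along with the results on coordinatewise maxima and minima.
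\item The main theorem follows in full generality (Theorem~\ref{thm:main}). For the two standard examples we also get an explicit bound on the stopping time (Corollary~\ref{cor:time}).
\end{enumerate}

Section~\ref{sec:def} fixes the setting and Section~\ref{sec:hull} treats the hulls. Section~\ref{sec:peer} reproves the companion result of \cite{source} on distributed hull computation, and is not needed for the main theorem. Section~\ref{sec:norm} proves the main theorem, and Section~\ref{sec:conc} concludes.

\section{Definitions and Problem Statement}\label{sec:def}

\subsection{Definitions and Notation}

The network is a directed graph on $\V=\{1,\dots,N\}$, and the nodes update synchronously. Node $i$ receives messages from the set $N_i^-$ of its in-neighbors, and $i\in N_i^-$ as in \cite{source}. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb{R}^d$. The closed ball with radius $R$ and center $x$ is $B\{R,x\}$, and $\co$ denotes the convex hull.

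\begin{definition}(Walk)
A walk of length $n$ from $j$ to $i$ is a sequence of nodes $j=i_0,i_1,\dots,i_n=i$ with $i_s\in N^-_{i_{s+1}}$ for $0\le s<n$.
\end{definition}

\begin{definition}(Convex Decreasing, Consensus)
Let $c^i(k)\in\mathbb{R}^d$ be the state of node $i$ at time $k=0,1,\dots$, and put
\[
K(k)=\co\{c^i(k):i\in\V\},\qquad \Delta(k)=\max_{i,j}\|c^i(k)-c^j(k)\|.
\]
The trajectory $c$ is convex decreasing if $K(k+1)\subseteq K(k)$ for all $k$. It reaches consensus if $\Delta(k)\to0$.
\end{definition}

The polytope $K(k)$ has diameter $\Delta(k)$, because $\sum_i a_ic^i-\sum_j b_jc^j=\sum_{i,j}a_ib_j(c^i-c^j)$ for probability vectors $a$ and $b$. A convex decreasing consensus algorithm in the sense of \cite{source} is one whose trajectories all have both properties. We work with one trajectory at a time, so the update may be nonlinear and time-varying.

\subsection{Vector Consensus Framework}

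The following assumption is in force throughout.

\begin{assump}\label{ass:graph}
The graph is strongly connected, and the nodes know a common integer upper bound $D\ge1$ on its diameter.
\end{assump}

Since a walk may wait at a node,
\begin{equation}\label{eq:walk}
\text{for all $i,j\in\V$ and $n\ge D$, there is a walk of length $n$ from $j$ to $i$.}
\end{equation}
The next assumption concerns only the two standard examples.

\begin{assump}\label{ass:matrix}
The nonnegative matrix $\mathbf P=[p_{ij}]$ is column stochastic or row stochastic, and $p_{ij}>0$ exactly when $j\in N_i^-$.
\end{assump}

Starting from $x^i(0)\in\mathbb{R}^d$ and $y_i(0)=1$, let
\begin{equation}\label{eq:update}
x^i(k+1)=\sum_j p_{ij}x^j(k),\qquad y_i(k+1)=\sum_j p_{ij}y_j(k),\qquad c^i(k)=\frac{x^i(k)}{y_i(k)}.
\end{equation}
No row of $\mathbf P$ vanishes, so $y_i(k)>0$. For column stochastic $\mathbf P$ this is ratio consensus. For row stochastic $\mathbf P$ we have $y_i(k)=1$ for all $k$, and it is row stochastic averaging.

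\section{Contraction of the Convex Hull}\label{sec:hull}

We first locate the limit, by the usual argument for nested sets, as in \cite[Theorem III.1]{source}.

\begin{theorem}\label{thm:limit}
If $c$ is convex decreasing and reaches consensus, then some point $c^\infty$ lies in every $K(k)$, and $\|c^i(n)-c^\infty\|\le\Delta(k)$ for all $i$ and $n\ge k$. In particular, all states converge to $c^\infty$.
\end{theorem}

\begin{proof}
All states from time $k$ onward lie in the closed set $K(k)$, whose diameter $\Delta(k)$ tends to zero. So $c^1(n)$ is a Cauchy sequence, its limit $c^\infty$ lies in every $K(k)$, and the bound follows.
\end{proof}

Both hypotheses hold for the iteration \eqref{eq:update}, because its hull shrinks toward the center of mass
\[
m(k)=\frac1{Y(k)}\sum_j y_j(k)\,c^j(k)\in K(k),\qquad\text{where } Y(k)=\sum_j y_j(k).
\]

\begin{theorem}\label{thm:contract}
Under Assumption~\ref{ass:matrix}, the trajectory \eqref{eq:update} is convex decreasing and reaches consensus. The smallest entry $\delta$ of $\mathbf P^D$ is positive, and $\Delta(k+D)\le(1-\delta)\Delta(k)$ for all $k$. If $\mathbf P$ is column stochastic, then $c^\infty=\frac1N\sum_j x^j(0)$.
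\end{theorem}

\begin{proof}
Fix $n\ge1$, write $\mathbf P^n=[q_{ij}]$, and let $\delta_n=\min_{i,j}q_{ij}$. From $x^i(k+n)=\sum_j q_{ij}y_j(k)c^j(k)$ we get
\begin{equation}\label{eq:split}
c^i(k+n)=\delta_n\,m(k)+\sum_j\left(\frac{q_{ij}\,y_j(k)}{y_i(k+n)}-\frac{\delta_n\,y_j(k)}{Y(k)}\right)c^j(k).
\end{equation}
The matrix $\mathbf P^n$ is stochastic, so $q_{ij}\le1$ and $y_i(k+n)=\sum_jq_{ij}y_j(k)\le Y(k)$. The coefficients in parentheses are therefore nonnegative, and they sum to $1-\delta_n$. By convexity,
\[
K(k+n)\subseteq\delta_n\,m(k)+(1-\delta_n)K(k)\subseteq K(k).
\]
The case $n=1$ gives nestedness. The case $n=D$ gives $\Delta(k+D)\le(1-\delta)\Delta(k)$, and $\delta>0$ by \eqref{eq:walk}. Hence $\Delta(k)\to0$.

A column stochastic matrix conserves $\sum_jx^j(k)$ and $Y(k)$. In that case $m(k)=\frac1N\sum_jx^j(0)$ for every $k$, while $\|c^i(k)-m(k)\|\le\Delta(k)\to0$.
\end{proof}

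\begin{remark}
The positivity pattern of $\mathbf P$ served only to make some power entrywise positive. For a primitive stochastic matrix with zeros on the diagonal, take $n$ to be the exponent of such a power in place of $D$.
\end{remark}

\section{Peer to Peer Computation of the Hull}\label{sec:peer}

For a finite set $S\subseteq\mathbb{R}^d$, let $\mathscr E(S)$ be the set of extreme points of $\co(S)$, that is, the points of $\co(S)$ that are not midpoints of two distinct points of $\co(S)$. In the hull algorithm of \cite{source}, node $i$ starts with a finite set $S_i$ and computes
\[
H_i(0)=\mathscr E(S_i),\qquad H_i(n+1)=\mathscr E\Big(\bigcup_{j\in N_i^-}H_j(n)\Big).
\]

\begin{theorem}
Let $U_i(n)$ be the union of the sets $S_j$ over all $j$ having a walk of length $n$ to $i$. Then $H_i(n)=\mathscr E(U_i(n))$. In particular, $H_i(n)=\mathscr E(\bigcup_jS_j)$ for $n\ge D$.
\end{theorem}

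\begin{proof}
We recall why $\mathscr E(S)$ is a subset of $S$ with the same hull. Take a minimal $F\subseteq S$ with $\co(F)=\co(S)$. A point of $\co(F)\setminus F$ puts positive weight on two points of $F$, and shifting a little weight either way shows that it is not extreme. If some $v\in F$ were not extreme, it would be a convex combination of $F$ with weight less than one on $v$. Then $v\in\co(F\setminus\{v\})$, against minimality. So $F=\mathscr E(S)$.

Consequently, a convex set contains $H_i(n+1)$ exactly when it contains $H_j(n)$ for all $j\in N_i^-$. Iterating, it contains $H_i(n)$ exactly when it contains $U_i(n)$. These two sets thus have the same hull, and by construction $H_i(n)$ is the set of extreme points of that hull.
\end{proof}

With $S_j=\{c^j(k)\}$, the set $H_i(D)$ has diameter $\Delta(k)$. Each node can therefore compute the error bound of Theorem~\ref{thm:limit}, which recovers \cite[Theorem IV.2]{source}.

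\section{Finite-Time Termination in Norm}\label{sec:norm}

The lighter rule of \cite{source} transmits a radius instead of a hull. For a starting time $k$, it is defined by
\begin{equation}\label{eq:radius}
R_i(0,k)=0,\qquad R_i(n+1,k)=\max_{j\in N_i^-}\big\{R_j(n,k)+\|c^i(k+n+1)-c^j(k+n)\|\big\}.
\end{equation}
The next lemma yields both Lemma V.1 and Theorem V.2 of \cite{source}.

\begin{lem}\label{lem:radius}
If $c$ is convex decreasing, then for all $i\in\V$, $k\ge0$ and $n\ge D$,
\[
K(k)\subseteq B\{R_i(n,k),\,c^i(k+n)\}\qquad\text{and}\qquad \tfrac12\Delta(k)\le R_i(n,k)\le n\Delta(k).
\]
\end{lem}

\begin{proof}
Unrolling \eqref{eq:radius} gives
\begin{equation}\label{eq:polygon}
R_i(n,k)=\max_{\text{walks }i_0,\dots,i_n=i}\ \sum_{s=0}^{n-1}\|c^{i_{s+1}}(k+s+1)-c^{i_s}(k+s)\|.
\end{equation}
Each sum is the length of a polygonal line from $c^{i_0}(k)$ to $c^i(k+n)$. Its $n$ segments lie in $K(k)$, so its length is at most $n\Delta(k)$. Its length is at least the distance between its endpoints, and by \eqref{eq:walk} every node occurs as $i_0$. Thus the ball contains every $c^j(k)$, hence contains $K(k)$, and $\Delta(k)\le2R_i(n,k)$.
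\end{proof}

The nodes test their radii periodically and announce success with one bit. Fix common integer times $0=t_0<t_1<\cdots$ with $D\le t_{l+1}-t_l\le L$ for some constant $L$. The basic choice is $t_l=lD$.

\medskip
\noindent\textbf{Algorithm 1} (the rule of \cite{source} at node $i$, with tolerance $\rho>0$). Start with $R_i=0$ and $b_i=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $c^i(k+1)$ by the underlying consensus algorithm.
\item Using the values held by the in-neighbors at time $k$, set
\[
R_i\leftarrow\max_{j\in N_i^-}\{R_j+\|c^i(k+1)-c^j(k)\|\},\qquad b_i\leftarrow\max_{j\in N_i^-}b_j.
\]
\item If $k+1\in\{t_1,t_2,\dots\}$, perform a test. If $b_i=1$, stop. Otherwise set $b_i\leftarrow1$ if $R_i<\rho$, and then reset $R_i\leftarrow0$ whatever the outcome.
\end{enumerate}
\medskip

Below, $c$ denotes the trajectory that the underlying algorithm would follow if it were never stopped.

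\begin{theorem}[Main theorem of \cite{source}]\label{thm:main}
Let Assumption~\ref{ass:graph} hold, and let $c$ be convex decreasing and reach consensus. For every norm and every $\rho>0$, Algorithm 1 stops at all nodes at the same finite time $T$, and
\[
\|c^i(T)-c^\infty\|<2\rho,\qquad\|c^i(T)-c^j(T)\|<2\rho\qquad\text{for all }i,j\in\V.
\]
Under Assumption~\ref{ass:matrix}, this applies to row stochastic averaging and to ratio consensus. For the latter, $c^\infty$ is the average of the initial states.
\end{theorem}

\begin{proof}
As long as no node has stopped, the radius of node $i$ at the test at time $t_{l+1}$ is $R_i(t_{l+1}-t_l,t_l)$. By Lemma~\ref{lem:radius} this is at most $L\Delta(t_l)$, which tends to zero. So there is a first $l\ge0$ for which it is below $\rho$ at some node.

All bits are zero on entering the test at $t_{l+1}$. Hence no node has stopped or stops there, and at least one node sets its bit. By \eqref{eq:walk} this bit reaches every node by the next test, so all nodes stop at $T=t_{l+2}$.

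The lower bound in Lemma~\ref{lem:radius} gives $\Delta(t_l)<2\rho$, and $K(t_l)$ contains $c^\infty$ and every $c^i(T)$. This proves both inequalities. The statements about the two examples are Theorem~\ref{thm:contract}.
\end{proof}

Thus $\rho=\varepsilon/2$ achieves any prescribed accuracy $\varepsilon$.

\begin{corollary}\label{cor:time}
For the iteration \eqref{eq:update} under Assumptions~\ref{ass:graph} and~\ref{ass:matrix}, with $t_l=lD$ and $\delta$ the smallest entry of $\mathbf P^D$,
\[
T\le 3D+\frac D\delta\,\ln\max\Big\{1,\frac{D\Delta(0)}\rho\Big\}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:radius} and Theorem~\ref{thm:contract}, $R_i(D,lD)\le De^{-\delta l}\Delta(0)$. This is below $\rho$ for the least integer $l>\delta^{-1}\ln\max\{1,D\Delta(0)/\rho\}$, and $T\le(l+2)D$ for that $l$.
\end{proof}

\begin{remark}
The text of \cite{source} uses $t_l=lD$, while its listing tests at $t_l=lD+1$ for $l\ge1$. Theorem~\ref{thm:main} covers both. As printed, the listing does not advance its test counter at a node that sets its bit, so that node would never test again. We advance it at every test, as the proof of \cite[Theorem V.3]{source} presupposes. Whether such a node resets its radius is immaterial, since no later decision depends on a radius.
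\end{remark}

\begin{remark}
The proof of \cite[Theorem V.2]{source} bounds the distance between states by the norm of the vector of coordinate ranges. For a general norm this step needs an extra constant. Take $\|(a,b)\|=\max\{|a+b|,2|a-b|\}$ and two nodes with states $(1,0)$ and $(0,1)$, and let $p_{11}=p_{22}=3/4$ and $p_{12}=p_{21}=1/4$. Then $\|c^1(1)-c^2(0)\|=3$, whereas the vector of ranges $(1,1)$ has norm $2$. Equivalence of norms repairs the step, and Lemma~\ref{lem:radius} avoids it.
\end{remark}

\section{Conclusion}\label{sec:conc}

This article derived the termination theorem of \cite{source} from two identities. By \eqref{eq:split}, ratio consensus and row stochastic averaging shrink the hull toward its center of mass. By \eqref{eq:polygon}, the radius computed over $D$ steps of any convex decreasing algorithm lies between $\Delta/2$ and $D\Delta$, where $\Delta$ is the diameter of the hull at the start of those steps. The upper bound makes a consensus algorithm stop, and the lower bound makes its output accurate.

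\end{document}
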